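# On the Complexity of Maximum-Likelihood Certificates: Efficiently Decodable Codes That, Assuming LPN, Cannot Be Certified beyond Half the Minimum Distance

Claude

*Autonomous unpublished manuscript*

*Abstract*—Xu and Hassibi showed that expander codes admit exact maximum-likelihood (ML) decoding in expected polynomial time on a sufficiently quiet binary symmetric channel (BSC), by attaching an ML certificate to a fast decoder. We ask whether a certificate can be attached to every decoder that works. Assuming that learning parity with noise (LPN) is hard at every constant noise rate, the answer is no, and the elementary half-distance certificate is in general the best possible. Take any family of linear codes with relative distance at least $\delta$ and a polynomial-time decoder whose error probability is exponentially small for all flipping probabilities $p\le p_1$, where $\delta\le p_1<1/2$. We turn it into a random ensemble with the same asymptotic rate and relative distance $\delta+o(1)$, for which a polynomial-time decoder still finds an ML codeword with high probability for all $p\le p_1$. This codeword can be certified for $p<\delta/2$, while for $\delta/2<p\le p_1$ every polynomial-time certificate fails with probability tending to one. As a result, every number in $(0,1/4)$ is the exact threshold of expected polynomial-time ML decoding for some asymptotically good ensemble. Assuming sparse LPN, we obtain the same dichotomy, at small distances and up to a factor arbitrarily close to one, for bounded-degree expander codes with rate near the capacity at $p_1$. The lower bounds allow the decoder to know the minimum distance. To cover unlimited preprocessing of the code they need a stronger assumption.

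## I. Introduction

ML decoding of a binary linear code $C$ over the BSC asks for a codeword nearest to the received word. The problem is NP-hard [2], yet many codes have fast decoders that return an ML codeword with overwhelming probability. Such a decoder usually cannot tell when it has succeeded. An *ML certificate decoder* can: it returns an ML codeword or declares failure, and it never errs.

Xu and Hassibi [1] saw that certificates lead to exact algorithms. If a certificate decoder fails rarely enough, its failures can be handed to exhaustive search, and the expected running time stays polynomial. They carried this out for expander codes and their subcodes at small flipping probability $p$. Their simplest certificate accepts a codeword that lies within half the minimum distance of the received word. They also gave a max-flow certificate, and proposed attaching it to belief propagation. This raises a question. Suppose that a code can be decoded reliably in polynomial time on a given channel. Can the output also be certified in polynomial time? If not, how much noise can always be tolerated?

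Most work on certificates concerns the linear programming (LP) decoder [3]. It corrects a constant fraction of errors on low density parity check (LDPC) codes [4], [5], [6], and for suitable codes it reaches capacity [7]. In the other direction, its threshold on regular LDPC codes is at most the reciprocal of the check degree [8], and spatial coupling does not improve it [9]. The closest result to ours is that of Ghazi and Lee [10]. They showed that, on random regular LDPC codes, a linear number of rounds of the Sherali–Adams hierarchy gains at most a constant factor, and that the same holds for the Lasserre hierarchy for infinitely many check degrees. All of these bounds concern particular relaxations. Dumer, Micciancio and Sudan [11] proved that decoding slightly beyond half the minimum distance is hard for all algorithms, but only for worst-case received words. We know of no lower bound against all polynomial-time certificates under random noise that the code can efficiently correct. In complexity theory, such a bound is a gap between errorless and error-prone average-case algorithms [12].

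In this paper we prove such a bound from the LPN assumption, and it is tight. Some assumption is needed, since ML decoding is easy if P = NP. Starting from an efficiently decodable code $B$, we form

$$C=\{(w+z(T),\,E(T)) : w\in B,\ T\in V\}. \qquad (1)$$

Here $V$ is a space of small dimension, $z$ is a random linear map and $E(T)$ is a short header. A decoder reads $T$ from the header, subtracts $z(T)$ and decodes $B$. A certificate cannot rely on the header, because a competing codeword may give up the whole header and recover the loss in the remaining positions. We choose $z$ so that such a competitor can be hidden in noise that is computationally indistinguishable from that of the BSC. The competitor has nearly minimum weight, and its support can be made to contain nearly all the errors. It therefore wins as soon as the number of errors passes half the minimum distance.

Several ingredients have precedents. Proving that certification is hard by planting an undetectable solution is a known method; see [16]. Our use of products to turn balanced bits into sparse ones resembles the stretching and collapsing of [10], and a short header that describes an offset appears in [17]. For expander codes we also need a weight gap for symmetric tensors. It extends the rank-two bound used by Austrin and Khot [18], is related to the Kasami–Tokura classification [19], and plays the role of the locally dense codes of [11].

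Our codes are designed for the purpose, and we make no claim about the standard regular LDPC ensembles. What the results show is that rate, distance, expansion and a good decoder do not suffice for a certificate. To go appreciably beyond half the distance, a certificate must use something else about the code.

The rest of the paper has three parts. Section II gives the decoders for codes of the form (1). Section III gives the reduction from LPN and the exact threshold, and treats other symmetric channels. Section IV carries the result over to expander codes.

## II. EXPECTED POLYNOMIAL COMPLEXITY ML DECODING BELOW HALF THE MINIMUM DISTANCE

All codes are binary and linear, and the transmitted codeword is uniform. We write $|x|$ for Hamming weight, $H$ for binary entropy, $D(\cdot\|\cdot)$ for binary Kullback–Leibler divergence and $\mathrm{Ber}(p)$ for the Bernoulli law. Logarithms are to base 2. As in [1], a Tanner graph is a $(k,\Delta)$-expander if every nonempty set $S$ of at most $k$ variable nodes has more than $\Delta|S|$ neighbors. We first record a standard concatenated construction [20], [21].

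*Lemma 1:* Let $0<p_1<1/2$ and $R<1-H(p_1)$. There are $\tau>0$ and codes of rate at least $R$, for all large lengths $N$ divisible by a fixed constant, with the following properties. They have parity-check matrices of bounded row and column weights. A linear-time decoder corrects any $\tau N$ errors, and fails with probability $2^{-\Omega(N)}$ on the BSC for every $p\le p_1$.

*Proof:* By [20], there are bounded-degree expander codes of length $N'$ and rate at least $R_o$, where $R/R_o<1-H(p_1)$, that correct $\alpha' N'$ errors in linear time for some $\alpha'>0$. Take a linear inner code of constant length $b_0$ and rate at least $R/R_o$ whose ML error probability at $p_1$ is at most $\alpha'/2$. With lexicographically first coset leaders, the correctable patterns are closed under taking subsets, so the same bound holds for all $p\le p_1$.

Consider the $b_0\times N'$ arrays whose columns lie in the inner code and whose rows lie in the expander code. Decode the columns and then the rows. This succeeds whenever at most $\alpha'N'$ columns are decoded wrongly. Take $\tau=\alpha'/b_0$ and apply the Chernoff bound. ∎

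Now let $B$ be any code of length $N$, and let $V$ be a vector space over $F_2$ of dimension $K\le N^{1/4}$. For $N/\log N\le h\le N$, define the *header* $E:V\to F_2^h$ as follows. Encode $T$ with a code from Lemma 1 of length $K'=\Theta(N^{1/4})$, and repeat each bit at least $\lfloor h/K'\rfloor$ times. For fixed $p<1/2$, each majority vote fails with probability $2^{-\Omega(h/K')}$. The header is lost only if a constant fraction of the votes fail, which has probability at most $2^{K'}2^{-\Omega(h)}=2^{-\Omega(h)}$.

Every code that we construct has length $n\le 2N$ and the form

$$C=\{(w+z(T),\,E(T),\,F(w,T)) : w\in B,\ T\in V\}, \qquad (2)$$

where $z:V\to F_2^N$ and $F$ are linear maps given by their matrices. The first $N$ positions are the *body*. The part $F$ is empty until Section IV. Since $E$ is injective, $\dim C=\dim B+K$.

The following algorithm takes a received word $y$, with body $y_B$, and has parameters $p'$ and $\tau$. It is the scheme of [1] with one intermediate stage.

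**Exact ML Decoding Algorithm**

1) Decode the header to get $T$, decode $y_B+z(T)$ in $B$ to get $w$, and form the codeword of $(w,T)$.
2) If this gives a codeword within distance $p'n$ of $y$, return it.
3) For every $T\in V$, run a decoder of $B$ for $\tau N$ errors on $y_B+z(T)$, and form the resulting codeword of $C$, if any. If the nearest of these is within distance $\tau N$ of $y$, return it.
4) Otherwise search all of $C$.

*Lemma 2:* Suppose that $B$ has a polynomial-time decoder with error probability $2^{-\Omega(N)}$ on the BSC with flipping probability $p$.

(a) With probability $1-2^{-\Omega(h)}$, step 1) finds the transmitted codeword and this is an ML codeword.

(b) Suppose also that $C$ has minimum distance at least $2p'n$, that $B$ has a polynomial-time decoder for any $\tau N\ge\tau'n$ errors, and that $C$ has rate at most $R_1$. Here $p',\tau',R_1$ are constants with $p'>p$, $\tau'>p$ and $R_1<D(\tau'\|p)$. Then the algorithm returns an ML codeword for every $y$, and steps 3) and 4) add $o(1)$ to its expected running time.

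*Proof:* Step 1) errs only if one of its two decoders does, which has probability $2^{-\Omega(h)}$. An ML decoder errs no more often, and when it is right the transmitted codeword is an ML codeword. This proves (a).

Step 2) is correct by the triangle inequality. Step 3) is correct because its list contains every codeword within distance $\tau N$ of $y$. Step 4) is reached only if the channel makes more than $\tau N$ errors. By the Chernoff bound, the last two steps have expected cost at most

$$n^{O(1)}\left[\left(2^{-\Omega(h)}+2^{-nD(p'\|p)}\right)2^{K}+2^{-nD(\tau'\|p)}2^{nR_1}\right].$$

This is $o(1)$, since $K\le N^{1/4}$ and $h\ge N/\log N$. ∎

## III. HARDNESS OF ML CERTIFICATES ABOVE HALF THE MINIMUM DISTANCE

An *ensemble* is a sequence of random codes of growing length. The description $\omega$ of a code contains its matrices and all the random choices made in constructing it, and every algorithm is given $\omega$. A property holds for *almost all codes* if it holds with probability $1-o(1)$ over $\omega$.

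A *certifier* is a family of polynomial-size circuits, possibly with random coins. Its input is $\omega$, a received word $y$ and a codeword $x$. It is *sound* for $\omega$ if it accepts only when $x$ is an ML codeword for $y$. Its *success probability* is the probability, over the code, the transmission and the coins, that it accepts when $x$ is the transmitted codeword. We call an ensemble *uncertifiable* on a channel if every certifier that is sound for almost all codes has success probability $o(1)$. Note that the certifier is handed the transmitted codeword for free.

*Lemma 3:* Suppose that an ensemble is uncertifiable on a BSC, and that the transmitted codeword is an ML codeword with probability $1-o(1)$. Then any polynomial-time ML certificate decoder that is correct for almost all codes declares failure with probability $1-o(1)$. Moreover, no algorithm performs exact ML decoding in expected time $n^{O(1)}$ for almost all codes.

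*Proof:* Given a certificate decoder, accept $x$ when the decoder returns a codeword at the same distance from $y$ as $x$. This certifier is sound for almost all codes. It accepts the transmitted codeword whenever that codeword is ML and the decoder correctly returns an ML codeword. This proves the first claim.

Next, stop an exact decoder at twice the bound on its expected time. By Markov's inequality, the result is a certificate decoder that fails with probability at most $1/2+o(1)$, which contradicts the first claim. ∎

We now state the assumptions. Let $A$ be a random $m\times k$ binary matrix, let $s\in F_2^k$ be uniform and let $\nu\sim\mathrm{Ber}(\eta)^m$, all independent. The task is to distinguish the *planted* pair $(A,b)$ with $b=As+\nu$ from the *null* pair, in which $b$ is uniform and independent of $A$. We call it *hard* if every family of polynomial-size circuits has distinguishing advantage $o(1)$ as $k\to\infty$.

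*Assumption 1 (LPN [13]):* For every positive integer $\mu$ and every $0<\eta<1/2$, the task is hard when $A$ is uniform and $m=k^\mu$.

*Assumption 2 (sparse LPN):* For every positive integer $\mu$ and every $0<\eta<1/2$, there is a constant $\kappa$ such that the task is hard when $m=k^\mu$ and the rows of $A$ are independent uniform vectors of weight $\kappa$.

Assumption 2 is the planted form of the random XOR assumptions discussed in [14], [15]. It is used only in Section IV.

**The space $V$.** Fix $\ell\ge2$, let $k=\lfloor N^{1/(4\ell)}\rfloor-1$, and index the coordinates of $F_2^{k+1}$ by $0,\dots,k$. For $s\in F_2^k$ define the multilinear form

$$T_s(a_1,\dots,a_\ell)=\prod_{i=1}^{\ell}\langle a_i,(1,s)\rangle,\qquad a_i\in F_2^{k+1}.$$

Let $V$ be the span of these forms. The coefficients of $T_s$ are the multilinear monomials in $s$ of degree at most $\ell$, and these monomials are linearly independent functions. Hence $V$ consists exactly of the forms whose coefficient at $(i_1,\dots,i_\ell)$ depends only on the set $\{i_1,\dots,i_\ell\}\setminus\{0\}$. We use these coefficients as the coordinates of $V$. In particular, $K=\dim V\le(k+1)^\ell\le N^{1/4}$.

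For a multilinear form $T$, let $\beta(T)$ be the probability that $T=1$ at a uniform point. Thus $\beta(T_s)=2^{-\ell}$.

*Lemma 4:* Every nonzero multilinear form $T$ with $\ell\ge1$ arguments satisfies $2^{-\ell}\le\beta(T)\le1/2$.

*Proof:* Fixing all arguments but one leaves a form that is zero or balanced, which gives the upper bound. The linear map $a\mapsto T(a,\cdot)$ is nonzero on at least half of its inputs, which gives the lower bound by induction. ∎

A sum of $r$ independent $\mathrm{Ber}(\beta)$ bits equals 1 with probability

$$\psi_r(\beta)=\tfrac12\left(1-(1-2\beta)^r\right).$$

For $0\le\beta\le1/2$, this is nondecreasing in both $\beta$ and $r$.

**The map $z$.** Fix $r\ge1$, and let $r_1,\dots,r_N\in\{1,\dots,r\}$ be independent and identically distributed. Let $A$ have $m=r\ell N$ independent rows $A_{jui}$, indexed by $j\le N$, $u\le r$ and $i\le\ell$. The rows are either uniform or uniform of weight $\kappa$. Draw independent uniform bits $\sigma_{jui}$, put $a_{jui}=(\sigma_{jui},A_{jui})$, and define

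$$z_j(T)=\sum_{u=1}^{r_j}T(a_{ju1},\dots,a_{ju\ell}). \qquad (3)$$

Put $\delta_j=\psi_{r_j}(2^{-\ell})$ and

$$g(p)=\mathbb E\left[2\min(p,\delta_j)-\delta_j\right].$$

Let $x_s$ be the codeword of (2) with $w=0$ and $T=T_s$. The next lemma is the reduction.

*Lemma 5:* Consider an ensemble given by (2) and (3), in which $\omega$ is computed from $A$ and independent coins by a polynomial-size circuit. Suppose that, for almost all codes, every $x_s$ has weight at most $tN$ outside the body, and that

$$t+r\ell\eta<g(p).$$

Suppose also that the distinguishing task is hard for this row distribution, noise rate $\eta$ and $k^{5\ell}$ rows. Then the ensemble is uncertifiable on the BSC with flipping probability $p$.

*Proof:* For large $N$ we have $m\le k^{5\ell}$, and we discard the surplus rows. Biased coins are sampled to exponentially small error, which we ignore. Given $(A,b)$, construct the code from $A$ and compute, over $F_2$,

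$$\xi_j=\sum_{u=1}^{r_j}\prod_{i=1}^{\ell}(\sigma_{jui}+b_{jui}),\qquad j=1,\dots,N.$$

Draw a noise vector $e$ with independent coins as follows.

- If $\xi_j=1$, set $e_j=1$ with probability $\min(1,p/\delta_j)$.
- If $\xi_j=0$, set $e_j=1$ with probability $\max(0,(p-\delta_j)/(1-\delta_j))$.
- Outside the body, use $\mathrm{Ber}(p)$ bits.

If $\xi_j\sim\mathrm{Ber}(\delta_j)$, this rule gives $e_j\sim\mathrm{Ber}(p)$ and $\Pr(\xi_j=e_j=1)=\min(p,\delta_j)$. Finally, pick a uniform codeword $x$ and run the certifier on $(\omega,x+e,x)$. The law of $\omega$ is that of the ensemble in both the null and the planted case.

In the null case, the $\xi_j$ are independent $\mathrm{Ber}(\delta_j)$ bits given $\omega$. Hence $e\sim\mathrm{Ber}(p)^n$ independently of $\omega$, and the certifier accepts with its success probability.

In the planted case, fix $s$. For almost all codes we have, over the integers,

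$$|e+x_s|-|e|\le tN+\sum_{j=1}^{N}z_j(T_s)(1-2e_j). \qquad (4)$$

We bound the sum without conditioning on $\omega$. Its terms lie in $[-1,1]$ and are independent, because they depend on disjoint rows, noise bits and coins.

Since the $\sigma_{jui}$ are uniform, we still have $\xi_j\sim\mathrm{Ber}(\delta_j)$ given $r_j$. Therefore $\mathbb E[\xi_j(1-2e_j)]=-g(p)$. Also,

$$\sigma_{jui}+b_{jui}=\langle a_{jui},(1,s)\rangle+\nu_{jui}.$$

So $\xi_j=z_j(T_s)$ unless one of at most $r\ell$ bits of $\nu$ equals 1. Each term of the sum thus has mean at most $-g(p)+r\ell\eta$.

By Hoeffding's inequality, the right side of (4) is negative with probability $1-2^{-\Omega(N)}$. In that event $x+x_s$ is strictly closer to $x+e$ than $x$ is, and a sound certifier rejects.

The distinguishing advantage is therefore the success probability minus $o(1)$. A success probability bounded away from zero for infinitely many $N$ would contradict hardness for infinitely many $k$. ∎

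We now choose the parameters for a prescribed $0<\delta<1/2$. Take $\ell\ge2$ with $2^{-\ell}<\delta$, and then $r\ge2$ with

$$\psi_{r-1}(2^{-\ell})<\delta\le\psi_r(2^{-\ell}).$$

Let $r_j\in\{r-1,r\}$ have the law for which $\mathbb E\delta_j=\delta$. At the point $2^{-\ell}$ we have $\psi_r<\psi_{r-1}+\psi_1\le2\psi_{r-1}$. Hence $\delta_j>\delta/2$ always, and so

$$g(p)>0\quad\text{for every }p>\delta/2. \qquad (5)$$

Let $\mathcal C(B,\delta)$ be the ensemble (1) with these parameters, uniform $A$ and $h=\lceil N/\log N\rceil$.

*Lemma 6:* Suppose that $B$ has relative distance at least $\delta$, and ML error probability $2^{-\Omega(N)}$ on the BSC with flipping probability $\delta$. Then almost all codes of $\mathcal C(B,\delta)$ have relative distance $\delta+o(1)$.

*Proof:* We have $n=(1+o(1))N$. For a fixed $s$, the body of $x_s$ has law $\mathrm{Ber}(\delta)^N$, which gives the upper bound. Nonzero codewords with $T=0$ have weight at least $\delta N$.

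Fix $T\ne0$ and $0<\delta'<\delta$. By Lemma 4, $z(T)\sim\mathrm{Ber}(\beta')^N$ for some $\beta'\in[\delta,1/2]$. So $z(T)$ has the law of $z'+z''$, where $z'\sim\mathrm{Ber}(\delta)^N$ and $z''$ is an independent Bernoulli vector. Condition on $z''$.

If $z'+z''$ is within distance $\delta'N$ of $B$, then $z'$ lies in one of at most $2^{NH(\delta')}$ fixed cosets of $B$. Choose one leader in every coset of $B$. There are three cases.

- The word $z'$ is not a leader. By hypothesis, this has probability $2^{-\Omega(N)}$.
- We have $|z'|<\delta'N$. This has probability at most $2^{-ND(\delta'\|\delta)}$.
- The word $z'$ is the leader of one of the fixed cosets, and $|z'|\ge\delta'N$. Each such word has probability at most $2^{-N(H(\delta')+D(\delta'\|\delta))}$, so this case has probability at most $2^{-ND(\delta'\|\delta)}$.

The total is $2^{-\Omega(N)}$, uniformly in $T$. A union bound over the $2^{o(N)}$ elements of $V$ completes the proof. ∎

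These lemmas combine into the exact threshold.

*Theorem 1:* Let $0<\delta\le p_1<1/2$. Let $B$ be any family of linear codes with relative distance at least $\delta$ and a polynomial-time decoder whose error probability on the BSC is $2^{-\Omega(N)}$ for every $p\le p_1$. Then $\mathcal C(B,\delta)$ has the following properties.

1) Its rate differs from that of $B$ by $o(1)$, and almost all of its codes have relative distance $\delta+o(1)$.
2) For $p\le p_1$, a polynomial-time decoder returns the transmitted codeword, and this is an ML codeword, with probability $1-2^{-\Omega(n/\log n)}$.
3) For $p<\delta/2$, a linear-time certifier is sound for almost all codes and has success probability $1-2^{-\Omega(n)}$.
4) Under Assumption 1, the ensemble is uncertifiable for every $\delta/2<p\le p_1$.

*Proof:* The rate is $(\dim B+K)/(N+h)$, so 1) follows from Lemma 6. Part 2) is Lemma 2(a). For 3), fix $p<p'<\delta/2$ and accept when $|x+y|\le p'n$. For 4), every $x_s$ has weight at most $h=o(N)$ outside the body. By (5), Lemma 5 applies with small enough constants $t$ and $\eta$. ∎

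The threshold for certificates is also the threshold for expected complexity, once $B$ corrects enough worst-case errors.

*Theorem 2:* Suppose that Assumption 1 holds, and let $0<2p^*\le p_1<1/2$. There is an ensemble of positive rate and relative distance $2p^*+o(1)$ that is decodable in polynomial time with vanishing error probability for all $p\le p_1$, and has the following property. Exact ML decoding of almost all its codes in expected polynomial time is possible for every $p<p^*$, and impossible for every $p^*<p\le p_1$.

Moreover, given $p_1$ and $R<1-H(p_1)$, the rate can be taken to be at least $R$ for all sufficiently small $p^*$.

*Proof:* Choose $p^*<\tau<1/4$. Forney's concatenated codes with generalized minimum distance decoding [21] have positive rate and correct any $\tau$ fraction of errors in polynomial time. Repeat every bit $b_0$ times. The result $B$ is again a concatenated code with the same designed relative distance, so it also corrects a $\tau$ fraction of errors.

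For a large constant $b_0$, the rate of $B$ is at most $1/b_0<D(\tau\|p^*)$. In addition, majority voting reduces every flipping probability $p\le p_1$ to below $\tau$, so $B$ is decodable with exponentially small error probability.

Take the ensemble $\mathcal C(B,2p^*)$. For $p<p^*$, Lemma 2(b) applies with $p<p'<p^*$ and with $\tau'$ slightly below $\tau$. For $p^*<p\le p_1$, use Theorem 1 and Lemma 3.

For the last statement, take $B$ from Lemma 1 with a rate above $R$. The same argument works once $p^*<\tau$, $2p^*\le p_1$ and $D(\tau\|p^*)>1$. ∎

**Note**: The preprocessing in [1] computes the minimum distance. Lemma 5 remains true if the certifier is given this number, or any $O(\log n)$ bits that depend on $\omega$. Indeed, given $\omega$, the distinguisher can sample null and planted vectors $b$ by itself. It can therefore estimate its advantage to within $1/n$ for each value of the advice, and use the best one. Unlimited preprocessing with an output of polynomial length is not covered by Assumptions 1 and 2. The same proof covers it under the stronger assumption that the task stays hard given polynomially long advice about $A$.

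We close the section with other channels. Consider a binary-input symmetric memoryless channel $W$ with finitely many outputs and finite log-likelihood ratios, such as a symmetrically quantized AWGN channel. Given $x$ and $y$, put

$$\Lambda_j=\log\frac{W(y_j|x_j)}{W(y_j|1-x_j)}.$$

Then $x$ is an ML codeword exactly when the $\Lambda_j$ have nonnegative sum over the support of every codeword. Let $Q$ be the quantile function of $\Lambda_j$ when $x$ is transmitted, and put $\Phi(\delta)=\int_0^\delta Q(u)\,du$. The counterpart of the half-distance certificate accepts when the $d$ smallest $\Lambda_j$ have positive sum, where $d$ is a lower bound on the minimum distance. This is essentially the Taipale–Pursley test [22], and it too is optimal.

*Theorem 3:* In Theorem 1, let $\delta=\psi_r(2^{-\ell})$ for some $r,\ell\ge2$, and build the ensemble with these $r$ and $\ell$. (Such values of $\delta$ are dense in $(0,1/2)$.) If $\Phi(\delta)>0$, then for a suitable $d$ the test is sound for almost all codes and has success probability $1-o(1)$ on $W$. If $\Phi(\delta)<0$ and Assumption 1 holds, the ensemble is uncertifiable on $W$.

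*Proof:* In the first case, choose $\delta'<\delta$ with $\Phi(\delta')>0$, and let $d=\lfloor\delta'n\rfloor$. If the $d$ smallest values have positive sum, then so does every set of at least $d$ values. Lemma 6 then gives soundness. By the law of large numbers, the sum of the $d$ smallest values is $(\Phi(\delta')+o(1))n$ with probability $1-o(1)$.

In the second case, follow the proof of Lemma 5, where now $\delta_j=\delta$ for all $j$. Draw $u_j$ uniformly from $(0,\delta)$ if $\xi_j=1$, from $(\delta,1)$ if $\xi_j=0$, and from $(0,1)$ outside the body. Order the output letters by their value of $\Lambda_j$, and let $y_j$ be the letter at quantile $u_j$ of $W(\cdot|x_j)$.

In the null case this simulates the channel exactly. In the planted case,

$$\mathbb E[z_j(T_s)\Lambda_j]\le\Phi(\delta)+r\ell\eta\max|Q|,$$

which is negative for small $\eta$. The header contributes $o(N)$. By Hoeffding's inequality, $x+x_s$ is more likely than $x$ with probability $1-o(1)$, and we conclude as before. ∎

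## IV. DECODING VERSUS CERTIFYING FOR EXPANDER CODES

In this part we return to the codes of [1], which are defined by left-regular $(\alpha n,3c/4)$-expanders. Sparse rows in (3) will give sparse parity checks. They also destroy Lemma 6, since $z(T)$ may now have very small weight. We repair the distance with extra positions that charge almost twice as much for every other nonzero $T$ as for the forms $T_s$. This rests on the following gap.

*Lemma 7:* If $T\in V$ is nonzero and is not one of the forms $T_s$, then $\beta(T)\ge2^{1-\ell}(1-2^{-\ell})$.

*Proof:* Call a form a *power* if it equals $\prod_i\langle a_i,v\rangle$ for some $v\ne0$. For a power in $V$, the coefficients at $(i,i,\dots,i)$ and $(0,i,\dots,i)$ agree, so $v_i=v_0v_i$ for all $i$. This forces $v_0=1$, and so the powers in $V$ are exactly the $T_s$.

All forms in $V$ are symmetric. It therefore suffices to show that a nonzero symmetric form $T$ with $\ell\ge2$ arguments that is not a power has

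$$\beta(T)\ge2^{-\ell}f_\ell,\qquad f_\ell=2-2^{1-\ell}.$$

Let $U=\{T(a,\cdot):a\in F_2^{k+1}\}$. This is a space of symmetric forms with $\ell-1$ arguments, and $T(a,\cdot)$ is uniform in $U$ when $a$ is uniform.

Suppose that $\dim U=1$. Then $T$ vanishes whenever its first argument lies in some hyperplane $v^\perp$. By symmetry the same holds for every argument, and by multilinearity $T$ is the power of $v$. This is excluded, so $\dim U\ge2$, and at least $3/4$ of the elements of $U$ are nonzero. For $\ell=2$ we get $\beta(T)\ge3/8$, as required.

Now let $\ell\ge3$. Two distinct powers with $\ell-1$ arguments take independent values at a uniform point. Their sum equals 1 with probability $2^{2-\ell}(1-2^{1-\ell})>2^{1-\ell}$, so it is not a power. Hence, if $U$ contains a power, adding that power maps the powers of $U$ injectively to elements that are not powers. The fraction $\pi$ of powers in $U$ is thus at most $1/2$. By induction, and since $f_{\ell-1}\ge1$,

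$$\beta(T)\ge2^{1-\ell}\left[\pi+\left(\tfrac34-\pi\right)f_{\ell-1}\right]\ge2^{1-\ell}\left[\tfrac12+\tfrac14f_{\ell-1}\right]=2^{-\ell}f_\ell.$$

This completes the induction. ∎

Next we show that a few appended bits turn any LDPC code into an expander code.

*Lemma 8:* For all $c_0$ and $\gamma>0$ there are constants $c$, $c'$ and $\alpha>0$ with the following property. Let a code of large length $n_0$ have a parity-check matrix with row and column weights at most $c_0$. Then one can append $\lfloor\gamma n_0\rfloor$ bits, each a linear function of the old bits, so that the extended code, of length $n$, is the code of an $(\alpha n,3c/4)$-expander with regular left degree $c$ and right degrees at most $c'$. Given one fixed graph for each $n_0$, the construction takes polynomial time.

*Proof:* Let $c>8(c_0+1)$ be odd, and put $M=\lfloor\gamma n_0\rfloor$ and $n=n_0+M$. We use a simple bipartite graph $G$ with $n$ variable nodes of degree $c$ and $M$ check nodes of bounded degree, in which every set $S$ of at most $\alpha n$ variables has at least $7c|S|/8$ neighbors. Since $7/8<1-1/c$, random biregular graphs have this expansion for some $\alpha>0$ [20], [23]. We take one with $M$ checks and a large enough constant right degree, and discard the surplus variables.

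The new Tanner graph has the old checks together with the checks of $G$. We modify $G$ in two ways. First, an old variable that lies in $j$ old checks drops $j$ of its edges in $G$, so that its total degree is $c$.

Second, we make the $M\times M$ matrix $P$ of $G$ on the new variables invertible. Its rows and columns have bounded weight, so by Hall's theorem its zero entries contain a perfect matching. Order the rows so that the diagonal is zero, and treat the columns $P_1,\dots,P_M$ in turn.

Suppose that the leading minor of order $i-1$ equals 1. The leading minor of order $i$ equals $\langle u,P_i\rangle$, where $u\in F_2^M$ depends only on the earlier columns and $u_i=1$. If this minor is 0, then since $P_i$ has odd weight, there is a row $j$ with $P_{ji}=1$ and $u_j=0$. Move that entry from row $j$ to row $i$. The minor becomes 1.

At the end $P$ is invertible, so every old codeword has exactly one extension. All variables have degree $c$, and each check has gained at most one edge. No variable has lost more than $c_0+1$ edges of $G$. Hence a nonempty set $S$ of at most $\alpha n$ variables has at least $(7c/8-c_0-1)|S|>3c|S|/4$ neighbors. ∎

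*Theorem 4:* Suppose that Assumption 2 holds. Let $0<p_1<1/2$, $0<R<1-H(p_1)$ and $0<\epsilon<1/4$. For every sufficiently large $\ell$, with $\theta=2^{-\ell}$, there is an ensemble with the following properties.

1) Every code has rate at least $R$ and is the code of an $(\alpha n,3c/4)$-expander with regular left degree $c$ and bounded right degrees, for constants $c$ and $\alpha>0$.
2) For $p\le p_1$, an $O(n^2)$-time decoder returns the transmitted codeword, and this is an ML codeword, with probability $1-2^{-\Omega(n)}$.
3) Almost all codes have relative distance between $2(1-4\epsilon)\theta$ and $2\theta$. For $p<(1-4\epsilon)\theta$, they admit exact ML decoding in expected time $O(n^2)$.
4) For $\theta\le p\le p_1$, the ensemble is uncertifiable, and no algorithm performs exact ML decoding of almost all its codes in expected polynomial time.

If Assumption 1 is made in place of Assumption 2, the same holds, except that the codes in 1) are subcodes of such expander codes, as [1] allows.

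*Proof:* We fix the parameters, build the code, and then check its distance and the four properties.

*Parameters.* Take $B$ and $\tau$ from Lemma 1, with rate at least $R'$ for some $R<R'<1-H(p_1)$. Decreasing $\epsilon$ only strengthens the theorem, so assume that $R'/(1+\epsilon)\ge R$. Let $q=\lceil2/\epsilon\rceil$, and let $\ell$ be so large that

$$3q\theta\le\epsilon,\qquad\theta<\min(\tau/2,\,p_1),\qquad D(\tau/2\,\|\,\theta)>1.$$

Put $\gamma=\epsilon\theta/5$ and $\eta=\epsilon\theta/(4\ell)$. Let $\kappa$ be given by Assumption 2 for $\mu=5\ell$ and this $\eta$. Use (3) with $r=1$ and rows of weight $\kappa$, and use a header of length $h=\lfloor\gamma N\rfloor$.

*Construction.* The part $F$ has three pieces. For the first, which we call the *ballast*, draw $L=\lceil\sqrt N\rceil$ independent linear functions of $T$. Each is the sum of the values of $T$ at $q$ independent uniform points. Repeat each function $\lfloor(1-2\epsilon)N/(qL)\rfloor$ times.

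The second piece makes the checks sparse. Include the $K$ coordinates of $T$ as bits. Each check $\sum_{j\in J}w_j=0$ of $B$ becomes the condition that the body bits in $J$ sum to $\sum_{j\in J}z_j(T)$. Since $z_j(T)$ is a sum of at most $(\kappa+1)^\ell$ coordinates of $T$, these checks have bounded weight. In total they use coordinates of $T$ at most $c_1N$ times, for a constant $c_1$. Give each coordinate a chain of copies joined by equality checks, and let each copy serve $\lceil c_1/\gamma\rceil$ of these uses. This takes at most $\gamma N+K$ bits.

The header and the ballast are repetitions of $O(\sqrt N)$ linear functions of $T$. Compute each function by a chain of partial sums that reads fresh copies of the coordinates, and repeat it by a chain of equality checks. This takes $O(K\sqrt N)=o(N)$ further bits. Pad with zero bits so that the length $n_0$ does not depend on the random choices. The code so far is exactly the null space of a matrix whose row and column weights are bounded by a constant.

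The third piece is the extension of Lemma 8, which has at most $2\gamma N$ bits.

For large $N$, the bits outside the body and the ballast number at most $5\gamma N=\epsilon\theta N$. Thus $n\le(1+1/q+\epsilon\theta)N\le(1+\epsilon)N$, which proves 1). Part 2) is Lemma 2(a), since $h=\Omega(n)$, the two decoders in step 1) take linear time, and the linear maps are applied in time $O(n^2)$.

*Distance.* Apply Hoeffding's inequality, with a union bound over at most $2^{N^{1/4}}$ forms. For almost all codes, the ballast of every $T\in V$ has weight

$$(1-2\epsilon)\,\frac{\psi_q(\beta(T))}{q}\,N+o(N).$$

Because of the bits $\sigma_{jui}$, each $z(T_s)$ has law $\mathrm{Ber}(\theta)^N$. So for almost all codes we also have $|z(T_s)|=(\theta+o(1))N$ for every $s$.

We use the bounds $q\beta(1-q\beta)\le\psi_q(\beta)\le q\beta$, and put $\rho=(1-2\epsilon)(1-\epsilon)\theta$. Consider a nonzero codeword given by $(w,T)$.

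- If $T=0$, the body has weight at least $2\tau N$.
- If $T=T_s$, the ballast has weight at least $\rho N-o(N)$. The body has weight at least $\theta N-o(N)$ when $w=0$, and at least $(2\tau-\theta)N-o(N)$ otherwise.
- For any other $T$, Lemmas 4 and 7 give $2\theta(1-\theta)\le\beta(T)\le1/2$. Hence $\psi_q(\beta(T))/q\ge2\theta(1-3q\theta)$, and the ballast alone has weight at least $2\rho N-o(N)$.

In every case the weight is at least $2\rho N-o(N)$. Since $\rho/(1+\epsilon)>(1-4\epsilon)\theta$, this gives the lower bound in 3).

On the other hand, the weight of $x_s$ outside the body is at most

$$(1-2\epsilon)\theta N+\epsilon\theta N+o(N)\le(1-\epsilon/2)\theta N. \qquad (6)$$

So $|x_s|\le2\theta N$, which gives the upper bound. The claim on expected time follows from Lemma 2(b) with $p'=(1-4\epsilon)\theta$, $\tau'=\tau/2$ and $R_1=1$.

*Hardness.* Here $\delta_j=\theta$, so $g(p)=\theta$ for every $p\ge\theta$. By (6) we may take $t=(1-\epsilon/2)\theta$, and then

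$$t+\ell\eta=(1-\epsilon/4)\theta<g(p).$$

Lemmas 5 and 3 now give 4).

Finally, under Assumption 1, use uniform rows and omit the second piece of $F$. Apply Lemma 8 to the whole space $F_2^{n_0}$, which has no checks. The extension of our code is then a subcode of an expander code. The rest of the proof did not use the sparsity of the rows, and is unchanged. ∎
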